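# A decomposition theorem for column sufficient, principally unimodular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an integral sufficient matrix $M$, the linear complementarity problem is totally dual integral for every integral vector exactly when $M$ is principally unimodular. In this paper, we ask what such matrices look like. We prove that an irreducible, column sufficient, principally unimodular matrix $M$ is sufficient, and that exactly one of two cases occurs. Either $M+M^\top$ is the Gram matrix of the arcs of a directed graph, or, after at most one pivot, $M$ is composed of three smaller matrices of the same class through a rank-one update. It follows that recognizing (column) sufficient, principally unimodular matrices is polynomially equivalent to recognizing skew-symmetric, principally unimodular ones. It also follows that (column) sufficiency of a matrix known to be principally unimodular can be tested in polynomial time.

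## 1 Introduction

For a square matrix $M$ and a vector $q$, the *linear complementarity problem* LCP$(M,q)$ asks for a vector $z\ge 0$ with $Mz+q\ge 0$ and $z^\top(Mz+q)=0$. The matrix $M$ is *column sufficient* if, whenever all products $z_e(Mz)_e$ are nonpositive, they are all zero. It is *sufficient* if both $M$ and $M^\top$ are column sufficient. We refer to Cottle, Pang and Stone [6] for background.

An integral matrix is *principally unimodular* (PU) if all its principal minors lie in $\{0,\pm1\}$. This property governs integral solutions to the LCP [3, 8]. For an integral column sufficient matrix $M$, Chandrasekaran, Kabadi and Sridhar [3] proved that $M$ is PU if and only if every solvable instance with integral $q$ has an integral solution. Sumita, Kakimura and Makino [14] introduced total dual integrality of the LCP. They proved that an integral sufficient matrix $M$ is PU if and only if LCP$(M,q)$ is totally dual integral for every integral $q$.

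These matrices thus play the role that totally unimodular matrices play in linear programming. The latter are described by Seymour's decomposition theorem [13], and we ask how the former are built.

Earlier structural work assumes some symmetry. Bouchet [1] and Bouchet, Cunningham and Geelen [2] studied skew-symmetric PU matrices, and Geelen [12] studied symmetric ones. The closest results concern matrices $K+tt^\top$ with $K$ skew-symmetric. A bordering identity reduces their principal minors to those of a skew-symmetric matrix; see Ding and Kim [10, Lemma 2.29]. Deng and Zhang [9] considered real matrices whose principal minors equal, as zeros and ones, those of a symmetric matrix over $\mathbb F_2$ with connected support. They showed that these are diagonally similar to some $K+tt^\top$. Our matrices need not have symmetric support, and their symmetric parts can have any rank or be indefinite.

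Our main result (Theorem 4.1) is a decomposition theorem with no symmetry assumption. Call an integral matrix $M$ *graphic* if $M+M^\top=B^\top B$, where $B$ is the vertex-arc incidence matrix of a directed graph (loops give zero columns). We show that an irreducible, column sufficient, PU matrix is sufficient, and that it either is graphic or decomposes into three smaller matrices. We then show that a graphic matrix is PU if and only if an explicit skew-symmetric matrix is PU (Theorem 5.1). The matrices $K+tt^\top$ are the case of a graph with two vertices.

The whole class is thereby reduced, in polynomial time, to its skew-symmetric members (Theorem 6.1). We do not solve the recognition problem for skew-symmetric PU matrices. We do obtain an unconditional polynomial-time test for column sufficiency of a PU matrix, a problem that is coNP-complete for general matrices [15].

Decomposition along cuts of rank one goes back to Cunningham [7], and has been applied to principal minors in [2, 4]. The main work here is to show that such cuts must exist in the non-graphic case.

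Section 2 collects basic facts, and Section 3 introduces the composition. Section 4 proves the decomposition theorem. Section 5 treats graphic matrices, Section 6 treats recognition, and Section 7 compares the matrix classes involved.

## 2 Preliminaries

Matrices have row and column index set $E$ unless stated otherwise. We write $M[S]=M_{SS}$, $\overline S=E\setminus S$, and $S+e$, $S-e$ for adding and removing an index. We set $\det M[\emptyset]=1$, and $\chi_e$ denotes a unit vector. Vectors are restricted, or extended by zeros, as the context requires.

The *digraph* of $M$ has an arc $e\to f$ if $e\neq f$ and $M_{ef}\ne0$. Two indices are *adjacent* if an arc joins them in some direction. The matrix is *irreducible* if its digraph is strongly connected; this includes matrices of order one. An index $f$ is a *zero index* if $M_{ff}=0$. A vector $z$, of arbitrary signs, is *complementary* for $M$ if $z_e(Mz)_e=0$ for all $e$. Let $R(M)$ be the span of these vectors. We denote by $\mathcal S$ the class of sufficient PU matrices.

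### 2.1 Pivoting and paths

If $M[S]$ is nonsingular, *pivoting* on $S$ exchanges $z_S$ and $w_S$ in the system $w=Mz$. It gives the *transform*
$$M*S=\begin{pmatrix}M[S]^{-1}&-M[S]^{-1}M_{S\overline S}\\ M_{\overline SS}M[S]^{-1}&M[\overline S]-M_{\overline SS}M[S]^{-1}M_{S\overline S}\end{pmatrix}.$$
A *signing* negates some rows and the same columns. We use the following standard facts (cf. [6]).

- **(P1)** We have $\det (M*S)[T]=\det M[S\triangle T]/\det M[S]$ and $(M*S)*T=M*(S\triangle T)$. Also, $(M*S)^\top$ is a signing of $M^\top*S$.
- **(P2)** Pivoting preserves the products $z_ew_e$. Hence the change of variables maps complementary vectors to complementary vectors and acts on $M+M^\top$ by congruence. It is unimodular if $M$ is PU.
- **(P3)** Pivoting preserves $\operatorname{rank}M_{X\overline X}$ for each $X$, because the solutions with $z_X=w_X=0$ form a space of dimension $|\overline X|-\operatorname{rank}M_{X\overline X}$. In particular, it preserves irreducibility.

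Column sufficient matrices have nonnegative principal minors. Positive semidefinite matrices (not necessarily symmetric) and P-matrices are sufficient. Column sufficiency, sufficiency and principal unimodularity are preserved by pivoting, signing and taking principal submatrices.

**Theorem 2.1** ([5]). *A matrix of order at least two is sufficient if and only if every $2\times2$ principal submatrix of each of its transforms is sufficient.*

The next lemma is folklore.

**Lemma 2.2.** *Let $A$ be a square matrix.*

(a) *If $S$ is the vertex set of a shortest path from the support of $v$ to the support of $u$, then $v^\top\operatorname{adj}(A[S])u\ne0$.*

(b) *If all principal minors of $A$ equal $1$, then its digraph is acyclic.*

*Proof.* (a) For the path $e_1,\dots,e_k$, the relevant cofactor is triangular, so the value is $\pm v_{e_1}u_{e_k}\prod_i A_{e_ie_{i+1}}$. (b) The principal minor on a shortest cycle would be $1$ plus or minus the product of the entries along the cycle. □

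### 2.2 Zero indices

**Lemma 2.3.** *Let $M$ be column sufficient and PU. If $M_{ff}=0$ and $M_{ef}\ne0$, then $M_{fe}=-M_{ef}=\pm1$.*

*Proof.* Take $z=\chi_f+\varepsilon\chi_e$ with $\varepsilon M_{ef}<0$ and $|\varepsilon|$ small. Then $z_e(Mz)_e<0$, so $z_f(Mz)_f=\varepsilon M_{fe}>0$. The principal minor $-M_{ef}M_{fe}$ is therefore positive, and equals $1$. □

**Lemma 2.4.** *For an integral matrix $M$ with all principal minors in $\{0,1\}$, the following are equivalent.*

(a) *$M\in\mathcal S$.*

(b) *In every transform of $M$, the row of each zero index is the negative of its column.*

(c) *Every complementary vector $z$ satisfies $(M+M^\top)z=0$.*

*Proof.* (a) ⇒ (b): Apply Lemma 2.3 to the transform and its transpose.

(b) ⇒ (a): Consider a $2\times2$ principal submatrix of a transform. If it has a zero on the diagonal, it is positive semidefinite by (b). Otherwise it is a P-matrix, or its off-diagonal entries are both $1$ or both $-1$ and it is positive semidefinite. Theorem 2.1 applies.

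(b) ⇒ (c): Let $T$ be the support of $z$, and pivot on a maximal $S\subseteq T$ with $M[S]$ nonsingular. All indices in $T\setminus S$ become zero indices. Since $(Mz)_S=0$, the vector corresponding to $z$ is supported on $T\setminus S$. Now use (b) and (P2).

(c) ⇒ (b): The unit vector of a zero index is complementary. Use (P2) again. □

In particular, let $M\in\mathcal S$ and let $M[S]$ be singular. Then $M[S]$ and its transpose have the same kernel, so
$$\operatorname{adj}(M[S])\text{ is symmetric, and every vector in its range is complementary for }M.\tag{1}$$
If this adjugate is nonzero, it has rank one and thus a nonzero diagonal entry. In that case $M[S-e]$ is nonsingular for some $e\in S$.

**Lemma 2.5.** (a) *Let $A\in\mathcal S$ be irreducible and not skew-symmetric, and let $c\neq0$. Then $c^\top A[S]^{-1}c=c_e^2\ne0$ for some $S$ and $e$.*

(b) *Let $M\in\mathcal S$ have a principal submatrix $A_1\oplus A_2$ whose two blocks are irreducible and not skew-symmetric. Then no zero index outside it is adjacent to both blocks.*

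*Proof.* (a) By Lemma 2.4, $A$ has a nonzero diagonal entry. Let $S$ be a shortest path $e_1,\dots,e_k$ from the support of $c$ to such an index. Then $A[S]$ is tridiagonal with diagonal $(0,\dots,0,1)$, and its off-diagonal pairs are $\pm(1,-1)$. Hence $\det A[S]=\det A[S-e_1]=1$, and the value is $c_{e_1}^2$.

(b) If $f$ is such an index, apply (a) to column $f$ in each block. The resulting sets satisfy $\det M[S_1\cup S_2+f]=2$, a contradiction. □

## 3 Pointed triples and claws

In this section, we introduce the composition used in the main theorem.

An index $h$ of $N\in\mathcal S$ is *free* if $\det N[S+h]\ge\det N[S]$ for all $S\not\ni h$. Pivoting on a set avoiding $h$ does not affect this property.

**Lemma 3.1.** *Let $N\in\mathcal S$. Suppose that $h$ is free, $z_h\ne0$, and $z_e(Nz)_e=0$ for all $e\ne h$. Then $(Nz)_h=z_h$. Moreover, an index $h$ is free if and only if every complementary vector has $z_h=0$.*

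*Proof.* Let $T$ be the support of $z$ with $h$ removed. After pivoting on a maximal nonsingular subset of $T$, we may assume that all nonempty principal minors of $N[T]$ vanish. Then $N[T]=0$ by Lemma 2.3. For $e\in T$ we get $N_{eh}z_h=0$, and so $N_{he}=0$. Thus $(Nz)_h=N_{hh}z_h=z_h$.

This also proves the only-if part of the last statement. Conversely, if $N[S]$ is nonsingular and $N[S+h]$ is singular, then a nonzero kernel vector of $N[S+h]$ is complementary and has $z_h\ne0$. □

With an integral triple $(A,u,v)$ we associate
$$N=\begin{pmatrix}1&v^\top\\u&A\end{pmatrix},\qquad M=A-uv^\top,\qquad p(S)=\det A[S],\qquad r(S)=-v^\top\operatorname{adj}(A[S])u .$$
The first index of $N$ is denoted by $h$. We have
$$\det M[S]=\det N[S+h]=p(S)+r(S).\tag{2}$$
If $A=\bigoplus_i A_i$, we write $X_i$ for the index set of $A_i$, and $u_i,v_i,N_i$ for the corresponding parts of $u,v,N$. For $S_i=S\cap X_i$,
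$$p(S)=\prod_i p(S_i),\qquad r(S)=\sum_i r(S_i)\prod_{j\ne i}p(S_j).\tag{3}$$
Since $M$ is obtained from $N*h$ by deleting $h$, the matrix $N$ is irreducible whenever $M$ is irreducible and $u,v\neq0$. Each $N_i$ is then irreducible as well.

**Definition 3.2.** *The triple $(A,u,v)$ is* pointed *if $N\in\mathcal S$ and $h$ is free in $N$. A matrix is a* claw *if it has the form*
$$(A_1\oplus A_2\oplus A_3)-uv^\top$$
*with integral data, where $u_i$ and $v_i$ are linearly independent for each $i$.*

A pointed triple satisfies
$$(p(S),r(S))\in\{(0,0),(1,0),(0,1)\}\quad\text{for all }S.\tag{4}$$
If $p(S)=1$, pivoting $N$ on $S$ gives a pointed triple $(A*S,\tilde u,\tilde v)$ with $M*S=A*S-\tilde u\tilde v^\top$. Such a pivot preserves any direct sum decomposition of $A$.

**Lemma 3.3.** *If $A=\bigoplus_i A_i$ and every $(A_i,u_i,v_i)$ is pointed, then $(A,u,v)$ is pointed.*

*Proof.* By (3), property (4) passes to $(A,u,v)$. It remains to check Lemma 2.4(c) for $N$. Let $(z_h,z)$ be complementary. If $z_h\ne0$, Lemma 3.1 applied to $N_i$ gives $v_i^\top z_{X_i}=0$ for each $i$. Then $z_h(z_h+v^\top z)\ne0$, a contradiction. So $z_h=0$, and each $z_{X_i}$ is complementary for $N_i$. It lies in the kernel of $N_i+N_i^\top$, and hence in that of $N+N^\top$. □

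**Lemma 3.4.** *Let $(A,u,v)$ be pointed, with $N$ irreducible. Then $A$ is a direct sum of irreducible blocks $A_i$, each with the following properties.*

(a) *Some $T_i\subseteq X_i$ has $p(T_i)=0$ and $r(T_i)=1$. Some integral complementary vector $x_i$ of $A_i$ has $u^\top x_i=1$ and $v^\top x_i=-1$.*

(b) *If $A_i$ is skew-symmetric, then $u_i=-v_i$. Otherwise $u_i$ and $v_i$ are linearly independent.*

We call a block *proper* if it is not skew-symmetric.

*Proof.* Let $(X,Y)$ be a partition of the indices of $A$ with $A_{YX}=0$. We show that $A_{XY}=0$. For $S\subseteq X$ and $T\subseteq Y$, put $x_S=\operatorname{adj}(A[S])^\top v$ and $y_T=\operatorname{adj}(A[T])u$. We claim that $x_S^\top A_{XY}y_T=0$.

If $p(S)=0$, then $(A+A^\top)x_S=0$ by (1) and Lemma 2.4, so $x_S^\top A_{XY}=0$. Similarly, $p(T)=0$ gives $A_{XY}y_T=0$. If $p(S)=p(T)=1$, then the value is $r(S\cup T)-r(S)-r(T)$, which is zero by (4).

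As $N$ is irreducible, every index of $X$ is reachable within $X$ from the support of $v$. By Lemma 2.2(a), the vectors $x_S$ span $\mathbb R^X$. Likewise, the $y_T$ span $\mathbb R^Y$. Hence $A_{XY}=0$, and $A$ is a direct sum of irreducible blocks.

(a) Both $u_i$ and $v_i$ are nonzero, so Lemma 2.2(a) and (4) give $T_i$. Let $x_i=\operatorname{adj}(A[T_i])u$. Then $v^\top x_i=-1$. By (1), $x_i$ is complementary for $N$, so $(u+v)^\top x_i=0$.

(b) The first statement follows from Lemma 2.4(b). If $u_i$ and $v_i$ are dependent, then $u_i=-v_i$ by (a). For a proper block, Lemma 2.5(a) would then give a set with $p\neq0$ and $r\ne0$, contrary to (4). □

The next two results show that pointedness is often automatic. Suppose that $M=(A_1\oplus A_2)-uv^\top\in\mathcal S$, with $u_1,v_1$ linearly independent. Then
$$v^\top z=0\ \text{ for every complementary vector $z$ of $M$ supported in $X_2$}.\tag{5}$$
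Indeed, the $X_1$-part of $(M+M^\top)z=0$ reads $(v^\top z)u_1+(u^\top z)v_1=0$.

**Lemma 3.5.** *Let $M=(A_1\oplus A_2)-uv^\top\in\mathcal S$ with integral data. Suppose that $A_1\in\mathcal S$, that $u_1,v_1$ are linearly independent, and that $r$ is nonnegative and not identically zero on the subsets of $X_1$. Then $(A_2,u_2,v_2)$ is pointed. Up to signing, $N_2$ is a principal submatrix of a transform of $M$.*

*Proof.* Take $T\subseteq X_1$ with $r(T)>0$. By (2), $p(T)=0$ and $r(T)=1$. By the remark after (1), $p(T-e)=1$ for some $e\in T$, and then $r(T-e)=0$. In $N[T\cup X_2+h]$, take the Schur complement first of $T-e$ and then of $h$. For some $\varepsilon=\pm1$, this gives
$$\begin{pmatrix}1&-\varepsilon&v_2^\top\\ \varepsilon&0&0\\u_2&0&A_2\end{pmatrix}\quad\text{and then}\quad\begin{pmatrix}1&-\varepsilon v_2^\top\\ \varepsilon u_2&A_2-u_2v_2^\top\end{pmatrix}.$$
The last matrix is a principal submatrix of $M*(T-e)$ and a signing of $N_2*h$. This proves the second assertion, and $N_2\in\mathcal S$.

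A complementary vector $(z_h,z)$ of $N_2$ with $z_h\ne0$ would have $v^\top z=-z_h$. Then $z$ would be complementary for $M$, contrary to (5). Hence $h$ is free. □

**Proposition 3.6.** *An irreducible claw $M$ belongs to $\mathcal S$ if and only if its three triples $(A_i,u_i,v_i)$ are pointed. In that case, each $N_i$ is, up to signing, a principal submatrix of a transform of $M$, and*
$$R(M)=\{z\in R(A_1)\oplus R(A_2)\oplus R(A_3)\mid v^\top z=0\}.\tag{6}$$

*Proof.* The if part follows from Lemma 3.3. Conversely, let $M\in\mathcal S$. Since $N_i$ is irreducible, Lemma 2.2(a) gives sets $T_i\subseteq X_i$ with $r_i:=r(T_i)\ne0$. Fix any such sets.

Expanding $\det(M+uv^\top)[T_i]$ shows that $r_i=-v^\top\operatorname{adj}(M[T_i])u$. By (1) and (5), $M[T_i]$ is nonsingular, so $p(T_i)=1-r_i$. Now (2) and (3) give $\det M[T_i\cup T_j]=1-r_ir_j$. Hence $r_1=r_2=r_3=\pm1$. The value $-1$ would give $\det M[T_1\cup T_2\cup T_3]=-4$. Thus $r\geq0$ on the subsets of each $X_i$, and $p(T_i)=0$.

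If a set $T\subseteq X_j$ has $(p,r)=(0,1)$, then $1+v^\top M[T]^{-1}u=p(T)=0$. Therefore
$$(M*T)[W]=A[W]\quad\text{for every $W$ disjoint from }X_j.\tag{7}$$
In particular, each $A_i$ lies in $\mathcal S$. Applying Lemma 3.5 with each part as the first summand proves everything except (6).

A vector $z$ is complementary for $M$ exactly when $(-v^\top z,z)$ is complementary for $N$. Since $h$ is free, this means that $z$ is complementary for $A$ and $v^\top z=0$. This gives one inclusion in (6). For the other, choose $x_i$ in each part as in Lemma 3.4(a). If $z$ is complementary for $A_i$ and $j\ne i$, then $z+(v^\top z)x_j\in R(M)$. In particular, $x_i-x_j\in R(M)$. By linearity, $z+(v^\top z)x_1\in R(M)$ for all $z\in\bigoplus_i R(A_i)$. □

## 4 The decomposition theorem

We can now state our main result.

**Theorem 4.1.** *Let $M$ be irreducible, column sufficient and PU. Then $M$ is sufficient, and exactly one of the following holds.*

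(a) *$M$ is graphic.*

(b) *$M$, or $M*e$ for some index $e$, is a claw.*

In case (b), Proposition 3.6 expresses $M$ through three smaller irreducible matrices $N_i\in\mathcal S$, each with a free index. Section 4.1 shows how to remove one index from an irreducible matrix. Section 4.2 shows that a claw survives when the index is restored, and Section 4.3 completes the induction.

### 4.1 Removing an index

**Lemma 4.2.** *An irreducible, column sufficient, PU matrix is sufficient.*

*Proof.* Suppose that Lemma 2.4(b) fails. Then some transform $M$ has a zero index $f$ and an index $e_0$ with $M_{fe_0}\ne-M_{e_0f}$. Choose these, and a path $e_0,e_1,\dots,e_k=f$, with $k$ minimum. By Lemma 2.3, $M_{e_0f}=0\ne M_{fe_0}$ and $M_{e_0e_0}=1$. In particular, $k\ge2$.

Pivoting on $e_0$ leaves the columns $e_2,\dots,e_k$ unchanged, and changes the $(f,e_1)$ entry by $-M_{fe_0}M_{e_0e_1}\ne0$. So $f$ and $e_1$ violate Lemma 2.4(b) in $M$ or in $M*e_0$, with a shorter path. This is a contradiction. □

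**Lemma 4.3.** *Let $M\in\mathcal S$ and $M[Z]$ be irreducible, where $\emptyset\ne Z\ne E$. Then some transform $M'$ has $M'[Z]=M[Z]$ and has $M'[Z+g]$ irreducible for some $g\notin Z$.*

*Proof.* Among the transforms that keep $M[Z]$, choose a path $Z\to g_1\to\dots\to g_k\to Z$ through $\overline Z$ with $k\ge1$ minimum. If $k\ge2$, then $g_1$ has an arc from $Z$ and none to $Z$, so it is not a zero index. Pivoting on $g_1$ keeps $M[Z]$, creates an arc from $Z$ to $g_2$, and keeps the rest of the path. This contradicts the minimality. □

**Proposition 4.4.** *Let $M\in\mathcal S$ be irreducible of order at least two. After pivoting and signing, one of the following holds.*

(i) *There is a zero index $f$ such that $M[E-f]$ is irreducible.*

(ii) *For some pointed triple $(A,u,v)$ with $N$ irreducible,*
$$M=\begin{pmatrix}1&1&v^\top\\0&1&v^\top\\u&u&A\end{pmatrix}.\tag{8}$$

*Proof.* Choose a transform, again called $M$, a set $Y$ and a zero index $j\notin Y$ such that $M[Y]$ is irreducible and $c:=M_{Yj}\ne0$. By Lemma 2.2(b) and (P1), such a choice exists with $|Y|=1$. Take $|Y|$ maximum, and let $G=E\setminus(Y+j)$. If $G$ is empty, we have (i). Assume otherwise.

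*Step 1: every $g\in G$ is free and adjacent to $j$.* By Lemma 4.3, we may assume that $Y+j=Z_0\subset\dots\subset Z_t=E$, where $Z_i=Z_{i-1}+g_i$ and every $M[Z_i]$ is irreducible. Then $g_i$ is free in $M[Z_i]$. Otherwise a pivot inside $Z_{i-1}$ would make it a zero index, contrary to the maximality of $|Y|$. Applying Lemma 3.1 for $i=t,\dots,1$, we see that all complementary vectors of $M$ are supported in $Z_0$. So every $g\in G$ is free in $M$.

Apply Lemma 3.4(a) to $M[Z_i]$. The resulting complementary vector is supported in $Z_0$, so $g_i$ has arcs to and from $Z_0$. By the maximality of $|Y|$, it does not have arcs both to and from $Y$. Hence it is adjacent to $j$. After signing, $M_{jg}=1=-M_{gj}$ for all $g\in G$.

*Step 2: the pair $(M_{Yg},M_{gY})$ equals $(0,-c^\top)$ or $(-c,0)$.* Since one member of the pair is zero, pivoting on $g$ keeps $M[Y]$. On $Y$, the column and the row of $j$ become $c+M_{Yg}$ and $-c^\top-M_{gY}$. Suppose that both are nonzero. Then $M*\{g,j\}$ is irreducible on $Y+j$, and has $g$ as a zero index adjacent to $j$. This contradicts the maximality of $|Y|$. So one of the two vanishes, as claimed.

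*Step 3: the form (8).* Take $y\in Y$ with $c_y\ne0$. By Step 2, it is joined to each $g$ in one direction only, so $M_{yy}=1$. By freeness, all principal minors of $M[G+y]$ equal $1$, so its digraph is acyclic. For distinct $g,g'\in G$, freeness also gives
$$1=\det M[\{j,g,g'\}]=2-M_{gg'}-M_{g'g}.$$
Hence $G+y$ induces a transitive tournament, and the arcs within $G$ have entry $1$.

The source or the sink of this tournament lies in $G$. Since (ii) is invariant under transposition, we may assume that the source is some $g\in G$. Outside $\{j,g\}$, column $g$ then vanishes, and rows $g$ and $j$ agree.

Thus $w=Mz$ consists of the equation $w_g=w_j-z_j$ and the system of $M[E-g]$, in which $w_j-z_g$ takes the place of $w_j$. The matrix $M[E-g]$ is irreducible by Step 1. Write
$$N=M[E-g]*\{j,y\}=\begin{pmatrix}1&v^\top\\u&A\end{pmatrix},$$
with $j$ first; the corner entry is $1$ by (P1). With $\tilde z,\tilde w$ denoting the remaining variables, the system of $M*\{j,y\}$ is
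$$z_j=w_j-z_g+v^\top\tilde z,\qquad w_g=z_g-v^\top\tilde z,\qquad \tilde w=u(w_j-z_g)+A\tilde z .$$
Negating $g$ gives (8). The index $g$ is still free, and deleting $j$ leaves a copy of $N$ with $g$ first. So $(A,u,v)$ is pointed. □

Within $\mathcal S$, being graphic is invariant under signing and pivoting. Indeed, (P2) replaces $B$ by $BP$ with $P$ unimodular. Each new column is integral, has sum zero, and has squared length $0$ or $2$. So $BP$ is again an incidence matrix. It has the same column space, and hence the same connected components.

**Lemma 4.5.** *Let $M\in\mathcal S$ be irreducible and graphic, with $M+M^\top=B^\top B$. Then the non-loop arcs form a connected graph, and $R(M)=\ker B$.*

*Proof.* Since $\|Bz\|^2=2z^\top Mz$, we have $R(M)\subseteq\ker B$. For the rest we use induction and Proposition 4.4, the case of order one being clear. In case (i), $f$ is a loop and $\chi_f\in R(M)$, so the statement follows from that for $M[E-f]$.

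In case (ii), the first two columns of $B$ have inner product $1$, so their arcs share exactly one end. Let $a,a'$ be the other ends. By (8), $\chi_a-\chi_{a'}$ is orthogonal to all remaining columns, so no other non-loop arc meets $a$ or $a'$. Thus the graph arises from that of $N$ by adding a pendant arc. This preserves connectivity and the kernel, and $R(N)\subseteq R(M)$. □

### 4.2 Extending a claw

Let $M\in\mathcal S$, and let $M[E-f]=A-uv^\top$ be an irreducible claw. By Section 3, $(A,u,v)$ is pointed, and $A$ is a direct sum of irreducible blocks, at least three of which are proper.

Let $W$ be a union of some, but not all, of these blocks. By Lemma 3.4(a), $u_W$ and $v_W$ are primitive integral vectors. Hence
$$\operatorname{rank}M_{W\overline W}=\operatorname{rank}M_{\overline WW}=1\ \Longrightarrow\ M_{Wf}=-u_Wv_f,\ \ M_{fW}=-u_fv_W^\top\tag{9}$$
for some integers $u_f,v_f$.

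**Proposition 4.6.** *Let $M\in\mathcal S$, and let $M[E-f]$ be an irreducible claw. If $f$ is not free in $M$, then some transform of $M$ is a claw.*

*Proof.* Let $X_1,\dots,X_m$ index the irreducible blocks of $A$, the first three being proper. Pivoting on a set with $p=1$ preserves this situation.

**Claim 4.7.** *Some $S\subseteq E-f$ has $(p(S),r(S))=(0,1)$ and $\det M[S+f]=0$.*

*Proof of Claim 4.7.* Suppose not. As $f$ is not free, some $S$ has $\det M[S]=1$ and $\det M[S+f]=0$, and then $p(S)=1$. Pivoting on $S$ preserves our supposition by (P1). We may therefore assume that $f$ is a zero index, with column $c$ and row $-c^\top$.

Let $i,j$ denote distinct elements of $\{1,2,3\}$, and take $T_i$ from Lemma 3.4(a). Since $\det M[T_i+f]=1$, the vector $c$ is nonzero on $X_i$. Lemma 2.5(a) gives $S_i\subseteq X_i$ with $c^\top A[S_i]^{-1}c=1$. Define the integers
$$\sigma_i=c^\top A[S_i]^{-1}u,\qquad \rho_i=v^\top A[S_i]^{-1}c,\qquad \gamma_j=c^\top\operatorname{adj}(A[T_j])u .$$
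By (1) and Lemma 2.4 applied to $N$, we also have $v^\top\operatorname{adj}(A[T_j])c=-\gamma_j$. Put
$$D_S(\alpha,\beta,\tau)=\det\begin{pmatrix}1&\alpha&v_S^\top\\ \beta&\tau&-c_S^\top\\u_S&c_S&A[S]\end{pmatrix}.$$
Then $\det M[S+f]=D_S(0,0,0)$. Eliminating a block $A[S_i]$ adds $(-\rho_i,\sigma_i,1)$ to $(\alpha,\beta,\tau)$. Expansion in $\alpha,\beta,\tau$ gives
$$D_\emptyset=\tau-\alpha\beta,\qquad D_{T_j}=1+\tau-\gamma_j(\alpha+\beta).$$

The set $S_i\cup T_j$ has $(p,r)=(0,1)$. By our supposition,
$$1=\det M[S_i\cup T_j+f]=2-\gamma_j(\sigma_i-\rho_i).$$
This holds for all $i\ne j$, so the three numbers $\sigma_i-\rho_i$ have a common value $\varepsilon=\pm1$. Consequently,
$$\det M[S_i\cup S_j+f]=2+(\rho_i+\rho_j)(\sigma_i+\sigma_j)=1+(\rho_i+\rho_j+\varepsilon)^2 .$$
Since $M$ is PU, $\rho_i+\rho_j=-\varepsilon$ for all three pairs. Summing gives $2(\rho_1+\rho_2+\rho_3)=-3\varepsilon$, which is impossible. □

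Take $S$ as in the claim. By (3), exactly one block has $p(S\cap X_j)=0$. After pivoting on $S\setminus X_j$, we may assume that $S\subseteq X_j$. After renumbering, $j\ne2,3$.

In $M*S$, the index $f$ is a zero index, and the submatrix on $X_2\cup X_3$ is $A_2\oplus A_3$, as in (7). By Lemma 2.5(b), we may assume that $f$ is not adjacent to $X_3$ in $M*S$. So both ranks in (9) for $W=X_3$ are the same as without $f$, and by (P3) they equal one in $M$. Extending $u,v$ by (9), we obtain
$$M=\hat A-\hat u\hat v^\top,\qquad \hat A=A_3\oplus A',\qquad \hat A[E-f]=A .$$
By Lemmas 3.5 and 3.3, $(\hat A,\hat u,\hat v)$ is pointed.

Since $f$ is not free in $M$, some complementary vector $z$ of $M$ has $z_f\neq0$. As in the proof of (6), $z$ is complementary for $\hat A$. Hence $f$ is not free in $\hat A$, and a pivot inside $A$ makes it a zero index of $\hat A$. By Lemma 2.5(b), it is then adjacent in $\hat A$ to at most one of $X_1,X_2,X_3$. The other two sets, together with the set of all remaining indices, are the three parts of a claw. □

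### 4.3 Proof of Theorem 4.1

By Lemma 4.2, $M\in\mathcal S$. We first show, by induction on the order, that $M$ is graphic or has a transform that is a claw. Matrices of order one are graphic. Otherwise we apply Proposition 4.4.

Consider case (i). If $M[E-f]$ is graphic, then so is $M$, with $f$ as a loop. Otherwise $M[E-f]*T$ is a claw for some $T$. As $f$ is not free, Proposition 4.6 applies to $M*T$.

Consider case (ii), and let $g,g'$ be the first two indices, so that $N=M[E-g']$. Suppose first that $N*T$ is a claw, and let $W$ be the union of its two parts that avoid $g$. In $M$, the rows of $g$ and $g'$ agree on $W$, and so do their columns. By (P3), we can apply (9) to $M*T$ with $f=g'$. Thus $M*T$ is a claw, with $g'$ added to the part of $g$.

Suppose next that $N$ is graphic, and decompose $A$ by Lemma 3.4. If $A$ has at most one proper block, Lemma 4.5 shows that the non-loop arcs other than $g$ form a connected graph. Moreover, $g$ lies on no cycle, because $z_g=0$ on $R(N)=\ker B$. Hence $g$ has an end met by no other non-loop arc. Copying $g$, with this end replaced by a new vertex, shows that $M$ is graphic.

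If $A$ has at least two proper blocks, let
$$A_0=\begin{pmatrix}0&-1\\1&1\end{pmatrix},\qquad u_0=\begin{pmatrix}1\\-1\end{pmatrix},\qquad v_0=\begin{pmatrix}-1\\0\end{pmatrix}.\tag{10}$$
Then
$$M*g=\begin{pmatrix}1&-1&-v^\top\\0&1&v^\top\\u&0&A-uv^\top\end{pmatrix}=(A_0\oplus A)-\begin{pmatrix}u_0\\u\end{pmatrix}\begin{pmatrix}v_0\\v\end{pmatrix}^{\!\top}$$
is a claw. This completes the induction.

We next show that one pivot suffices. Let $M=M_0*S$, where $M_0=A-uv^\top$ is a claw. If $p(S)=1$, then $M$ is a claw, because proper blocks remain proper. Otherwise $r(S)=1$, and the remark after (1) gives $e\in S$ with $p(S-e)=1$. Then $M*e=M_0*(S-e)$ is a claw.

Finally, we show that $M_0$ is not graphic. In each of three proper blocks, choose $e_i$ with $u_{e_i}+v_{e_i}\ne0$. Then $A_{e_ie_i}=1$ by Lemma 2.4(b). Take $x=x_1$ from Lemma 3.4(a), and put $y_i=\chi_{e_i}+v_{e_i}x$. For $Q=M_0+M_0^\top$,
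$$x^\top Qx=y_i^\top Qy_i=2,\qquad y_i^\top Qy_j=0\ \ (i\ne j),\qquad x^\top Qy_i=u_{e_i}+v_{e_i}\ne0 .$$
If $Q=B^\top B$, then $Bx$ and the $By_i$ all have the form $\chi_a-\chi_b$. The three vectors $By_i$ have disjoint supports, and $Bx$ meets all of them. This is impossible. □

## 5 Graphic matrices

Graphic matrices are positive semidefinite, and hence sufficient. In this section, we reduce their principal unimodularity to the skew-symmetric case.

Let $M+M^\top=B^\top B$, where the graph has vertices $1,\dots,k$. Let $C$ have the columns $\chi_a-\chi_b$ for $a<b$, in lexicographic order. Let $U$ be the upper triangular matrix with $U+U^\top=C^\top C$; its diagonal entries are $1$. Let $L$ be the $k\times k$ upper triangular matrix of ones. Define
$$\hat B=(B\ \ C),\qquad \hat M=\begin{pmatrix}M&B^\top C\\0&U\end{pmatrix},\qquad K(M)=\hat M-\hat B^\top L\hat B .$$
We have $\hat M+\hat M^\top=\hat B^\top\hat B$, $L+L^\top=I+\mathbf 1\mathbf 1^\top$ and $\mathbf 1^\top\hat B=0$. So $K(M)$ is integral and skew-symmetric.

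**Theorem 5.1.** *A graphic matrix $M$ is PU if and only if $K(M)$ is PU.*

*Proof.* Write $K=K(M)$, and let $W$ be an index set. If $\hat M[W]x=0$, then $\hat Bx=0$, and so $K[W]x=0$. Thus $K[W]$ is singular whenever $\hat M[W]$ is.

For nonsingular $\hat M[W]$, put
$$\Pi_W=I-\hat B_{\cdot W}\hat M[W]^{-1}\hat B_{\cdot W}^\top .$$
This matrix fixes $\mathbf 1$, and it is orthogonal because $\hat M+\hat M^\top=\hat B^\top\hat B$. For an orthogonal matrix $O$ fixing $\mathbf 1$, let $\delta(O)\ge0$ be the determinant of $I-O$ on $\mathbf 1^\perp$. Then $\operatorname{adj}(I-O)=\delta(O)\mathbf 1\mathbf 1^\top/k$.

Let $\Gamma=I-L^{-1}+\chi_k\chi_1^\top$, which is a cyclic permutation matrix. Sylvester's determinant identity gives
$$\frac{\det K[W]}{\det\hat M[W]}=\det\bigl(I-L(I-\Pi_W)\bigr)=\pm\det\bigl(I-\Pi_W\Gamma^{-1}-\chi_k\chi_k^\top\bigr).$$
Both determinants on the left are nonnegative, so
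$$\det K[W]=\det\hat M[W]\cdot\delta(\Pi_W\Gamma^{-1})/k.\tag{11}$$

Suppose that $M$ is PU. Then so is $\hat M$. Each $\Pi_W$ is integral, and is thus a permutation matrix. For a permutation, $\delta$ equals $k$ if it is a $k$-cycle, and $0$ otherwise. Hence $K$ is PU.

Conversely, suppose that $K$ is PU, and let $d=\det M[S]\ne0$. Add to $S$ a set $S'$ of columns of $C$. Block triangular inversion shows that $\det\hat M[S\cup S']=d$ and $\Pi_{S\cup S'}=\Pi_S\pi$, where $\pi$ is the ordered product of the transpositions in $S'$. Every permutation is such a product. By (11),
$$d\,\delta(\Pi_S\pi)/k\in\{0,1\}\quad\text{for every permutation matrix }\pi.\tag{12}$$

We now average over $\pi$. We have $\delta(\Pi_S\pi)=\sum_{j=0}^{k-1}(-1)^jt_j(\pi)$, where $t_j(\pi)$ is the trace of $\Pi_S\pi$ on $\bigwedge^j\mathbf 1^\perp$. These $k$ representations of the symmetric group are absolutely irreducible and pairwise non-isomorphic [11, Proposition 3.12 and Exercise 4.6]. Since $\Pi_S$ acts orthogonally on each of them, Schur's orthogonality relations show that $t_0=1,t_1,\dots,t_{k-1}$ are orthonormal.

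So $\delta(\Pi_S\pi)$ has mean $1$ and mean square $k$. The quantity in (12) therefore has mean $d/k$ and mean square $d^2/k$. As it equals its own square, $d=1$. □

## 6 Recognizing the matrices

**Theorem 6.1.** *There is a polynomial-time algorithm that, given an integral square matrix $M$, does one of the following. It correctly reports that $M$ is not both column sufficient and PU, or it outputs an integral skew-symmetric matrix $K$ for which these statements are equivalent:*

(a) *$K$ is PU.*

(b) *$M$ is PU.*

(c) *$M$ is column sufficient and PU.*

*The same holds with "sufficient" in place of "column sufficient".*

Every skew-symmetric matrix is sufficient. Also, for a PU input, the algorithm outputs a matrix exactly when the input is (column) sufficient. This gives the following corollary.

**Corollary 6.2.** *Recognizing (column) sufficient PU matrices is polynomially equivalent to recognizing skew-symmetric PU matrices. For a matrix known to be PU, and in particular for a totally unimodular matrix, sufficiency and column sufficiency can be decided in polynomial time.*

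For the proof, we first describe the reducible matrices.

**Lemma 6.3.** *Let $M=(M_{ij})$ be block upper triangular, with diagonal blocks in $\mathcal S$. Then $M$ is column sufficient if and only if $M_{ij}R(M_{jj})=0$ for all $i<j$. Likewise, $M^\top$ is column sufficient if and only if $M_{ij}^\top R(M_{ii})=0$ for all $i<j$.*

*Proof.* Suppose that $z$ is complementary for $M_{jj}$ and $(M_{ij}z)_e\ne0$. Then $z+\varepsilon\chi_e$ violates column sufficiency for a suitable small $\varepsilon$.

Conversely, assume the condition, and let all products $z_e(Mz)_e$ be nonpositive. The last block of $z$ is complementary for the last diagonal block, so it contributes nothing to the earlier rows. By induction, all products vanish.

The second statement follows in the same way, since $R(M_{ii}^\top)=R(M_{ii})$ by Lemma 2.4(c). □

### 6.1 Proof of Theorem 6.1

We need two subroutines for an irreducible matrix $M'$.

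*Finding a connected graph with $M'+M'^\top=B^\top B$.* Using the prescribed inner products, order the nonzero columns so that each after the first is non-orthogonal to an earlier one. Its inner products with the earlier columns determine a new column, up to an additive constant, on the vertices used so far. There it must equal $\chi_a-\chi_b$ or $\pm\chi_a$. This leaves at most one choice, except when only two vertices have been used. In that case the two choices differ by swapping these vertices and negating $B$. So a greedy construction decides the question.

*Finding a claw.* In a claw, choose $a_i,b_i\in X_i$ with $u_{a_i}\ne0$ and $v_{b_i}\ne0$. For $\{i,j,l\}=\{1,2,3\}$, we have $u_{a_i}/u_{a_j}=M'_{a_ib_l}/M'_{a_jb_l}$. Each $v_e$ is the majority value of the three numbers $-M'_{a_ie}/u_{a_i}$, and each $u_e$ is the majority value of $-M'_{eb_i}/v_{b_i}$. So the six indices determine $uv^\top$.

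We try all choices of six indices, and factor each candidate into primitive integral vectors if possible. We then look for three connected components of $M'+uv^\top$ on which $u$ and $v$ are independent. By Lemma 3.4, this finds a claw representation whenever $M'\in\mathcal S$ has one.

Let $\Delta\geq1$ be a bound of polynomial bit length on the absolute values of the subdeterminants of the input. The following procedure, applied to an irreducible matrix $M'$, either rejects or returns a subspace.

1. Reject if an entry of $M'$ exceeds $\Delta$ in absolute value.
2. If $M'$ is graphic with a connected graph, record $K(M')$ and return $\ker B$.
3. Otherwise, search for a claw $M_0$ among $M'$ and the matrices $M'*e$ with $M'_{ee}=1$. Reject if none is found.
4. In each part, find $T_i$ with $r(T_i)\ne0$ by Lemma 2.2(a). Reject unless $(p(T_i),r(T_i))=(0,1)$.
5. Process $N_1,N_2,N_3$ recursively. Reject unless $z_h=0$ on all three returned subspaces. Return the subspace given by (6), with these subspaces in place of $R(A_i)$, transformed back if a pivot was used.

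The orders $n_i\ge3$ of the $N_i$ satisfy $\sum_i(n_i-2)=n-3$, where $n$ is the order of $M'$. Hence there are $O(n)$ calls. Step 1 keeps all entries of polynomial size. Each subspace can be stored as a projection of the linear system accumulated in the recursion. So the running time is polynomial.

The procedure has three properties.

- If $M'\in\mathcal S$, then it does not reject, and it returns $R(M')$. This follows by induction from Theorem 4.1, Proposition 3.6, and Lemmas 3.1 and 4.5. Step 1 is passed because every matrix met is, up to signing, a principal submatrix of a transform of the initial matrix. Its entries are therefore subdeterminants of the input, up to sign.
- If it does not reject and all recorded matrices are PU, then $M'\in\mathcal S$. At a leaf, this is Theorem 5.1. At any other call, induction gives $N_i\in\mathcal S$, so the returned subspaces are the $R(N_i)$. Step 5 and Lemma 3.1 show that the triples are pointed, and Proposition 3.6 applies.
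- If it does not reject and $M'$ is PU, then all recorded matrices are PU. Indeed, for $S\subseteq X_i$ and $j\ne i$, Step 4 gives $\det N_i[S]=\det M_0[S\cup T_j]$, while $\det N_i[S+h]=\det M_0[S]$. So each $N_i$ is PU, and Theorem 5.1 applies at the leaves.

Now put the input $M$ in block upper triangular form with irreducible diagonal blocks, and run the procedure on each of them. Reject if some run rejects, or if the returned subspaces violate the relevant conditions of Lemma 6.3. Otherwise, output the direct sum $K$ of all recorded matrices.

If (c) holds, then the diagonal blocks lie in $\mathcal S$ by Lemma 4.2, and there is no rejection. When $K$ is output, the three properties and Lemma 6.3 give (b) ⇒ (a) ⇒ (c). The implication (c) ⇒ (b) is trivial. □

## 7 Matrix classes

We first return to total dual integrality, for which we use the definitions of [14]. The characterization in [14, Theorem 5.5] assumes that $M$ is sufficient. For irreducible matrices, column sufficiency is enough.

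**Corollary 7.1.** *For an irreducible, integral, column sufficient matrix $M$, the following are equivalent.*

(a) *$M$ is PU.*

(b) LCP$(M,q)$ *is totally dual integral for every integral $q$.*

(c) LCP$(M,q)$ *is integral for every integral $q$.*

*Proof.* Under (a), $M$ is sufficient by Theorem 4.1, so [14, Theorem 5.5] gives (b) and (c). For any integral matrix, each of (b) and (c) implies (a) by [14, Proposition 7.2]. □

We close with three examples. First, irreducibility is needed in Theorem 4.1. The matrix $\begin{pmatrix}0&1\\0&1\end{pmatrix}$ is column sufficient and PU, but not sufficient.

Second, the graphic case goes beyond the matrices $K+tt^\top$. Let $\Gamma$ be a cyclic permutation matrix of order $n\ge3$. Then $I-\Gamma$ is irreducible, PU and graphic, with $B=I-\Gamma$. Its support is not symmetric, and its symmetric part has rank $n-1$.

Third, claws occur, and they lead outside the positive semidefinite matrices. For the triple (10), the bordered matrix is positive semidefinite. All its principal minors equal $1$, except for the first diagonal entry of $A_0$. So this triple is pointed. By Lemma 3.3, $m\ge3$ copies of it yield an irreducible claw $M_m\in\mathcal S$ of order $2m$. Its diagonal blocks are $\begin{pmatrix}1&-1\\0&1\end{pmatrix}$, and all its other blocks are $\begin{pmatrix}1&0\\-1&0\end{pmatrix}$. For $z=(1,2,1,2,\dots,1,2)^\top$, we have $z^\top M_mz=m(4-m)$. Thus $M_m$ is indefinite for $m\ge5$, although LCP$(M_m,q)$ is totally dual integral for every integral $q$.
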